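# Square-Root Savings with Unbounded Error: Probabilistic OBDD's for Inner Products and for Quadratic Polynomials over Large Prime Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forster, Krause, Lokam, Mubarakzjanov, Schmitt, and Simon [6] proved that a variant $\mathrm{IP}_n$ of the inner product function needs size $\Omega(2^{n/(4k-2)})$ in unbounded-error probabilistic OBDD's that read their input $k$ times. This exponent is half of the one for deterministic or bounded-error computation. We show that it is nevertheless the true exponent for every $k$: size $O(kn^2\,2^{n/(4k-2)})$ suffices. For the plain inner product, read in the order $x_1,\dots,x_n,y_1,\dots,y_n$, we determine the optimal width within a factor of 12.

We then show that one pass with unbounded error reduces the deterministic width to its square root, up to lower-order terms in the exponent, in two broader situations. The first is the inner product in any variable order with $\omega(\log^2 n)$ pairs across some cut. Here fair coins suffice. The second is the least significant bit of an arbitrary quadratic polynomial in $m$ variables modulo a prime $p=m^{\omega(1)}$, in any order of the field variables with cut rank $\omega(\log^2 m)$.

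## 1 Introduction

Lower bounds for ordered branching programs are usually proved by cutting the program and examining the matrix of the function at the cut. For deterministic programs, one counts the distinct rows of this matrix. For probabilistic programs with unbounded error, one uses its minimal dimension (or sign-rank), which can be estimated by the spectral method of Forster [5]. This paper asks how much that argument loses.

The gap in question is quadratic. Consider the function $\mathrm{ip}_n(x,y)=(-1)^{\sum_i x_iy_i}$, with $x$ read before $y$. A deterministic program with $k$ passes needs width about $2^{n/(2k-1)}$, and so does a program with bounded error. For unbounded error, the spectral argument yields only $2^{n/(4k-2)}$. There are three places where it might be wasteful:

- the spectral estimate itself;
- the conversion of $k$ passes into a single linear arrangement;
- the use of one cut, although a program must be narrow at all cuts.

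We recall the earlier work. Forster et al. [6] used this argument to prove exponential lower bounds on the size of probabilistic OBDD's (POBDD's) and of their $k$-pass version. Their function $\mathrm{IP}_n$ contains a hard copy of $\mathrm{ip}_n$ for every variable order. The effect of the number of passes was studied by Bollig, Sauerhoff, Sieling, and Wegener [3] and, for probabilistic programs, by Khadiev [7]. Krause, Savický, and Wegener [9] studied how the variable order affects OBDD's that approximate the inner product. Tensor powers of small examples give some savings with unbounded error, such as dimension $3^{n/2}$ for $\mathrm{ip}_n$ with $n$ even. We know of no published construction of programs that reach the exponents in [6].

Our first result is that these exponents are optimal for every $k$ (Theorem 6). For $\mathrm{ip}_n$ in the order above, the three steps together lose at most a factor of 12 in the width. The construction uses transition probabilities with exponentially many bits, which the model of [6] permits. It also follows that the standard simulation of $k$ passes by one pass has the optimal exponent (Corollary 7).

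Next, we treat all variable orders (Theorem 8). Let $c$ be the largest number of pairs $x_i,y_i$ separated by a cut. The deterministic width of $\mathrm{ip}_n$ is then $\Theta(2^c)$. We show that the probabilistic width is $2^{c/2+O((c\log n)^{2/3})}$, and that this is attained with fair coins.

Our third result concerns quadratic polynomials modulo an odd prime $p$ (Theorem 11). A general polynomial does not split into independent pairs: each variable may update all of the stored information, and the first construction no longer applies. For $m$ variables and cut rank $r$, the least significant bit of the value has deterministic width $p^{r\pm O(1)}$. A different construction achieves probabilistic width $(36m^2p)^{r/2+O(\sqrt r\log m)}$. For large $p$ and $r$, this again matches the exponent of the spectral bound.

Several ideas come from elsewhere.

- Signed weights are turned into probabilities as in Turakainen [12].
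- Our first construction stores the sum of a number from the past and a guess about the future. Sending a sum in place of two messages is the basic idea of network coding [1], and computing in occupied memory is reminiscent of catalytic space [4].
- Quadratic exponents that isolate one term are familiar from Strassen's degenerations [11].
- The construction for quadratic polynomials truncates the Bargmann–Fock representation [2].

Cutting our first program in the middle shows that $\mathrm{ip}_n$ has minimal dimension $O(2^{n/2})$. We use this single-cut statement as a tool and claim no priority for it.

## 2 Definitions and Notations

Logarithms are to base 2, and $\|M\|$ denotes the operator norm. The *minimal dimension* $d(M)$ of a real matrix without zero entries is the smallest rank of a real matrix with the same signs.

**Probabilistic OBDD's** A *reading sequence* of length $L$ specifies which Boolean variable is read in each of $L$ steps. *Cut* $\tau$ lies between steps $\tau$ and $\tau+1$. For steps $s<t$, the *interval* $[s,t)$ consists of the cuts $\tau$ with $s\le\tau<t$.

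A *probabilistic program* has a source, a layer of nodes at every cut, and two sinks labeled $\pm1$. Each non-sink carries two distributions on the next layer, one for each value of the variable being read. The program computes $f$ if every input $z$ reaches the sink $f(z)$ with probability greater than $1/2$. Its *error bound* is the minimum, over all inputs, of the absolute difference between the probabilities of the two sinks. Its *size* is the number of nodes, and its *width* is the size of the largest layer.

A *$k$-POBDD* is a probabilistic program whose reading sequence repeats one order of the variables $k$ times. A *POBDD* is a 1-POBDD. As in [6], arbitrary real probabilities are allowed. In a program *with fair coins*, each distribution is implemented by a finite tree of unbiased coin nodes, and these nodes count towards the size.

**The Function $\mathrm{IP}_n$** The input consists of $z,h\in\{0,1\}^{2n}$. If $h$ has exactly $n$ zeros, pair the position of its $i$-th zero with the position of its $i$-th one. Let $s_i<t_i$ be these two positions. Then
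$$\mathrm{IP}_n(z,h)=(-1)^{\sum_i z_{s_i}z_{t_i}}.$$
For all other $h$, the value is $1$. Both sequences $(s_i)$ and $(t_i)$ are increasing.

**Weighted Programs** A *weighted program* is layered in the same way, but has a single sink. For each value of the variable being read, each edge carries a real weight. The *value* of the program is the sum, over all paths from source to sink, of the product of the weights. The program *represents* $f$ if its value is never zero and has sign $f$.

Weighted programs with the same reading sequence can be combined. Placing them side by side adds their values and at most adds their widths. Taking tuples of nodes multiplies their values and multiplies the sizes of their layers. If complex weights are used, the real or imaginary part of the value is computed by a real program of twice the width.

**Lemma 1 (after Turakainen [12]).** *If a weighted program of width $w$ represents $f$, then a probabilistic program of width $2w$ with the same reading sequence computes $f$.*

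*Suppose moreover that all weights are integers of absolute value at most $2^b$, with $b\ge1$, and that each node has at most $\Delta$ outgoing edges of non-zero weight for each value of its variable. Then fair coins suffice, at the cost of a factor $O(\Delta(b+\log\Delta))$ in the size.*

The proof is given in Appendix A.

## 3 Bounds on the Width

Subsection 3.1 collects the lower bounds that we are going to match. Subsection 3.2 presents the basic construction.

### 3.1 Known Bounds

**Theorem 2 (Forster [5]; Forster et al. [6, Theorem 5]).** *Every $M\in\mathbb R^{X\times Y}$ without zero entries satisfies*
$$d(M)\ge\frac{\sqrt{|X||Y|}}{\|M\|}\,\min_{x,y}|M_{x,y}|.$$
*In particular, $d(\mathrm{ip}_n)\ge2^{n/2}$.*

**Theorem 3 (Forster et al. [6, Theorem 15 and Corollary 16]).** *In every variable order, a POBDD for $\mathrm{IP}_n$ has at least $2^{n/2}$ nodes. For $k\ge2$, a $k$-POBDD has at least $2^{(n-2)/(4k-2)-1}$ nodes.*

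We also need the underlying argument in terms of width. The last assertion below is a standard estimate in the style of Krause [8].

**Lemma 4.** *Let a $k$-POBDD of width $w$ compute $f$. Split its variable order into a prefix and a suffix, and let $M$ be the resulting matrix of $f$. Then $d(M)\le w^{2k-1}$.*

*If $\mathrm{ip}_c$ is a submatrix of $M$, then $w\ge2^{c/(4k-2)}$. If in addition the error bound is $\varepsilon$, then $w^{2k-1}\ge\varepsilon^22^c$.*

*Proof.* Let $E$ be the matrix of acceptance probabilities minus rejection probabilities. A computation moves between prefix and suffix $2k-1$ times. Each choice of the nodes at these moments contributes a matrix of rank at most one to $E$. Thus $\mathrm{rank}(E)\le w^{2k-1}$, and the first two assertions follow with Theorem 2.

For the last one, restrict $E$ to the submatrix $H=\mathrm{ip}_c$. Its entries lie in $[-1,1]$, so its singular values sum to at most $2^c\sqrt{\mathrm{rank}(E)}$. Since $\|H\|=2^{c/2}$,
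$$\varepsilon4^c\le\sum_{x,y}E_{x,y}H_{x,y}\le2^{c/2}\,2^c\sqrt{w^{2k-1}}.\qquad\square$$

### 3.2 One Register for Two Numbers

There are two ways to handle a product $ab$ when $a$ is read first. We can remember $a$, or we can guess $b$ and check the guess later. We use each method for half of the pairs and keep only the integer sum of the remembered number and the guessed number. The guess can then no longer be checked. However, we can give the correct guess more weight than all other guesses together.

**Lemma 5.** *Let $1\le j\le2\ell$. In a reading sequence, designate steps that read $a_1,\dots,a_j$ in this order, and steps that read $b_1,\dots,b_j$ in this order. Assume that each $a_i$ precedes $b_i$. Then $(-1)^{\sum_i a_ib_i}$ is represented by a weighted program of width at most $3\cdot2^\ell$. It has a single node at every cut before $a_1$ or after $b_j$.*

*Proof.* Regard $a_i$ and $b_i$ as zero for $i>j$. For an integer $R$, let $\mathrm{bit}_i(R)=\lfloor R/2^{i-1}\rfloor\bmod2$. The nodes are the possible contents of an integer register $R$.

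At the step for $a_1$, the program first branches over all guesses $g\in\{0,\dots,2^\ell-1\}$. The branch $g$ has weight $3^{-g^2}$ and sets $R:=g$. For $1\le i\le\ell$, the designated steps then act as follows. Each factor is computed before the register is updated.

| Variable | Factor in the weight | Update |
|---|---|---|
| $a_i$ | $(-1)^{a_i\,\mathrm{bit}_i(R)}$ | none |
| $a_{\ell+i}$ | $1$ | $R:=R+2^{i-1}a_{\ell+i}$ |
| $b_i$ | $3^{\,2^ib_iR}$ | $R:=R-2^{i-1}b_i$ |
| $b_{\ell+i}$ | $(-1)^{b_{\ell+i}\,\mathrm{bit}_i(R)}$ | none |

All other steps leave $R$ unchanged and have weight 1. At the step for $b_j$, all paths merge. Since $-2^\ell<R<2^{\ell+1}$ throughout, the width is as claimed.

Fix an input and put $B=\sum_{i\le\ell}2^{i-1}b_i$. There is one path for each $g$. At every moment, $R-g$ depends only on the input. The factors at $b_1,\dots,b_\ell$ therefore multiply to $3^{2Bg}$ times a positive number independent of $g$. Completing the square, we find that the value of the program is
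$$\kappa\sum_{g=0}^{2^\ell-1}\sigma_g\,3^{-(g-B)^2},\tag{1}$$
where $\kappa>0$ and $\sigma_g\in\{-1,+1\}$ is the sign of path $g$. Since
$$\sum_{g\ne B}3^{-(g-B)^2}<2\sum_{u\ge1}3^{-u}=1,$$
the value is non-zero and has sign $\sigma_B$.

It remains to follow the path $g=B$. Let $i\le\ell$. When $a_i$ is read, nothing has been added to $R$. The earlier subtractions have only cleared bits of $B$ in positions below $i$. Hence $\mathrm{bit}_i(R)=b_i$.

When $b_{\ell+i}$ is read, all of $B$ has been subtracted. The bits of $R$ are then those variables $a_{\ell+1},a_{\ell+2},\dots$ that have already been read, and these include $a_{\ell+i}$. Hence $\mathrm{bit}_i(R)=a_{\ell+i}$. It follows that $\sigma_B=(-1)^{\sum_i a_ib_i}$. $\square$

## 4 A Matching Upper Bound on the Size of $k$-POBDD's

We now show that Theorem 3 can be improved by at most a factor $O(kn^2)$.

**Theorem 6.** *For all $n,k\ge1$, the following holds:*

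a) *In the order $x_1,\dots,x_n,y_1,\dots,y_n$, the minimal width of a $k$-POBDD for $\mathrm{ip}_n$ lies between $2^{n/(4k-2)}$ and $12\cdot2^{n/(4k-2)}$.*

b) *$\mathrm{IP}_n$ has a $k$-POBDD of size $O(kn^2\,2^{n/(4k-2)})$.*

*Proof.* The lower bound in a) is Lemma 4. For the upper bounds, first consider $n$ disjoint pairs of variables at fixed positions $s_i<t_i$, where both $(s_i)$ and $(t_i)$ are increasing.

Put $\ell=\lceil n/(4k-2)\rceil$. Split $\{1,\dots,n\}$ into at most $2k-1$ non-empty consecutive blocks $I_1,I_2,\dots$ of size at most $2\ell$. Apply Lemma 5 to each block, with the following steps:

- For $I_{2u-1}$, the $a$-variables are read at the positions $s_i$ in pass $u$. The $b$-variables are read at the positions $t_i$ in pass $u$.
- For $I_{2u}$, the $a$-variables are read at the positions $t_i$ in pass $u$. The $b$-variables are read at the positions $s_i$ in pass $u+1$.

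The hypotheses of the lemma hold in both cases. Block $I_{2u-1}$ ends before $I_{2u}$ begins, because $(t_i)$ is increasing. Block $I_{2u}$ ends before $I_{2u+1}$ begins, because $(s_i)$ is increasing. At every cut, at most one of the programs therefore has more than one node. Their product represents the inner product of the $n$ pairs and has width at most $3\cdot2^\ell$. Lemma 1 gives a $k$-POBDD of width at most $6\cdot2^\ell\le12\cdot2^{n/(4k-2)}$. This proves a).

For b), use the order $h_1,z_1,\dots,h_{2n},z_{2n}$. The action of the program above at a step depends only on the pass, on the index $i$ of the pair, and on whether the position is $s_i$ or $t_i$. Besides the register, let a node store the last bit of $h$ and the number of zeros of $h$ seen in the current pass. These data determine the action. Indeed, if $h_v$ is the $i$-th occurrence of its symbol, then $z_v$ belongs to pair $i$. Moreover, $v=s_i$ exactly if the other symbol has occurred fewer than $i$ times.

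Delete the edges on which a symbol occurs for the $(n+1)$-st time in a pass. The resulting weighted program has the correct sign if $h$ has $n$ zeros, and it has value 0 otherwise. Add a counting program of width $O(n)$ whose value is 0 in the first case and 1 in the second. The sum represents $\mathrm{IP}_n$. It has width $O(n2^\ell)$ and $4kn$ steps, so Lemma 1 proves b). $\square$

For a constant error bound, Lemma 4 requires width $\Omega(2^{n/(2k-1)})$ in part a). Unbounded error thus saves a square root for every number of passes.

There is also a consequence for the elimination of passes. The simulation in the next statement is standard (compare [3]). The new part is its optimality.

**Corollary 7.** *Every $k$-POBDD of width $w$ has an equivalent POBDD of width at most $2w^{2k-1}$ in the same order. For every $k$, there are $k$-POBDD's of arbitrarily large width $w$ for which every such POBDD has width at least $(w/12)^{2k-1}$.*

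*Proof.* A weighted program guesses the $k-1$ nodes between the passes and runs all $k$ passes in parallel. At the end, it discards inconsistent guesses and multiplies by the label of the sink reached. It has width at most $w^{2k-1}$, and Lemma 1 applies. For the second assertion, compare Theorem 6a) for $k$ passes and for one pass. $\square$

## 5 Arbitrary Variable Orders and Fair Coins

Lemma 5 requires the pairs to be completed in the order in which they were started. We now remove this restriction, together with the need for very precise probabilities.

**Theorem 8.** *Let $n\ge2$ and fix any order of the variables of $\mathrm{ip}_n$. Let $c$ be the largest number of pairs $x_i,y_i$ separated by a cut. In this order, the following holds:*

a) *The minimal deterministic width lies between $2^c$ and $2^{c+1}$. Every POBDD has width at least $2^{c/2}$. There is a POBDD with fair coins that has $2^{c/2+O((c\log n)^{2/3})}$ nodes per step.*

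b) *For every $k\le n$, there is a $k$-POBDD with fair coins of size $2^{n/(4k-2)+O((n\log n)^{2/3})}$.*

We start with two lemmas. The first arranges intervals into groups whose members begin and end at nearly the same time. Given a group size $b$, call a group *full* at a cut if it has $b$ members and all of them contain the cut. Call it *irregular* there if it is not full but some member contains the cut.

**Lemma 9.** *Consider a family of intervals in a sequence of length $L\ge2$, such that each cut lies in at most $c$ of them. For every $b\ge1$, the family can be partitioned into groups of at most $b$ intervals with the following properties. The members of each group have a common cut, and only $O((\sqrt{c/b}+1)\log L)$ groups are irregular at any cut.*

*Proof.* Put $q=\lceil\sqrt{c/b}\,\rceil$, and consider the intervals that contain the middle cut. Sort them by their left ends and divide them into strips of $qb$ intervals. There are at most $q$ strips. Sort each strip by right ends and divide it into groups of $b$ intervals. Only the last group of the last strip can have fewer than $b$ members.

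Let $\tau$ be a cut at or to the left of the middle. Whether one of these intervals contains $\tau$ depends only on its left end. So at most one strip, and hence at most $q$ groups, have both members that contain $\tau$ and members that do not. To the right of the middle, membership depends only on the right end, and at most one group in each strip is split. In both cases, at most $q+1$ groups are irregular.

Every remaining interval lies entirely on one side of the middle cut. Treat the two sides recursively. Each cut is involved in at most $\log L+1$ levels of the recursion. $\square$

**Lemma 10.** *In a reading sequence of length $L$, designate one step for each variable of $\mathrm{ip}_n$. Associate with each pair the interval between its two steps. If each cut lies in at most $c$ intervals, then $\mathrm{ip}_n$ is computed by a program with fair coins that has $2^{c/2+O((c\log L)^{2/3})}$ nodes per step.*

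*Proof.* If $c\le\log^2L$, then $c\le(c\log L)^{2/3}$. In this case it suffices to store the parity so far and the first members of the unfinished pairs. Otherwise, put
$$\ell=\big\lceil(c/\log^2L)^{1/3}\big\rceil$$
and apply Lemma 9 with $b=2\ell$. We build a weighted program for each group.

Consider a group of $2\ell$ pairs. Call the earlier members $a_i$ and the later members $b_i$. Since the intervals have a common cut, all $a$-variables precede all $b$-variables. Take the program of Lemma 5 for the order $a_1,\dots,a_{2\ell},b_1,\dots,b_{2\ell}$ and cut it in the middle. This gives
$$(-1)^{\sum_i a_ib_i}=\mathrm{sign}\sum_R u_R(a)\,v_R(b)\tag{2}$$
with at most $3\cdot2^\ell$ terms. Each non-zero $u_R(a)$ or $v_R(b)$ is the weight of a single path. It therefore has the form $\pm3^e$ with an integer $e$ of absolute value $O(4^\ell)$.

The program for the group works as follows.

1. It stores the $a$-variables as they arrive.
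2. On reading the last of them, it moves to node $R$ with weight $u_R(a)$.
3. On reading the first $b$-variable, it guesses all the others, with weight $v_R(b)$.
4. It checks these guesses as the variables arrive.

Its value is the sum in (2). It has at most $2^{\ell+2}$ nodes where the group is full, at most $2^{2\ell}$ nodes where it is irregular, and one node elsewhere. For a group of fewer than $2\ell$ pairs, simply store the $a$-variables and multiply by $(-1)^{a_ib_i}$ on reading $b_i$.

The product of all these programs represents $\mathrm{ip}_n$. At most $c/(2\ell)$ groups are full at any cut. The logarithm of the width is thus at most
$$\frac{c}{2\ell}(\ell+2)+O(\sqrt{c\ell}\,\log L)=\frac c2+O\big((c\log L)^{2/3}\big).$$

In each step, at most one group does anything. Hence every node has $O(4^\ell)$ outgoing edges. After multiplying the weights of each step by a suitable power of 3, they are integers with $O(4^\ell)$ bits. By Lemma 1, fair coins cost a factor $2^{O(\ell)}$, which is absorbed in the bound. $\square$

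*Proof of Theorem 8.* Take a cut that separates $c$ pairs and set the variables of all other pairs to zero. This leaves the matrix $\mathrm{ip}_c$, which has $2^c$ distinct rows. Together with Lemma 4, this gives both lower bounds in a). A deterministic program stores at most $c$ variables and one parity bit. The probabilistic upper bound is Lemma 10.

For b), observe that in $k$ passes the two members of a pair are read alternately, $2k$ times in total. Consecutive occurrences define $2k-1$ disjoint intervals. Choose one of them uniformly at random, independently for each pair. A given cut lies in at most $n/(2k-1)$ chosen intervals in expectation. There are fewer than $2n^2$ cuts. By Hoeffding's inequality and a union bound, there is a choice for which every cut lies in at most $n/(2k-1)+O(\sqrt{n\log n})$ intervals. Now apply Lemma 10. $\square$

## 6 Quadratic Polynomials over Large Prime Fields

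Let $p$ be an odd prime, and let
$$Q(z)=\sum_{i<j}S_{ij}z_iz_j+\sum_iQ_i(z_i)$$
be a polynomial of degree at most two in $z_1,\dots,z_m\in\mathbb F_p$. We take residues in $\{0,\dots,p-1\}$ and define
$$f_Q(z)=(-1)^{Q(z)\bmod p}.$$
The variables are numbered in the order in which they are read. Each is given by $\lceil\log p\rceil$ consecutive bits, interpreted modulo $p$. The *cut rank* of $Q$ in this order is the largest rank over $\mathbb F_p$ of a matrix $(S_{ij})_{i\le\tau<j}$.

**Theorem 11.** *Let $Q$ have cut rank $r\ge1$. In the given order, the minimal deterministic width of $f_Q$ lies between $\frac49p^{r-1}$ and $p^{r+2}$. The minimal width $w$ of a POBDD satisfies*
$$\tfrac23\,p^{(r-1)/2}\le w\le(36m^2p)^{r/2+O(\sqrt r\log m)}.$$
*In particular, $w=p^{(1/2+o(1))r}$ if $p=m^{\omega(1)}$ and $r=\omega(\log^2m)$.*

The plan is to write $Q$ as a sum of parts, each of which needs one running sum modulo $p$. We then treat two running sums as the real and imaginary part of one complex number.

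The first lemma is a known form of Gaussian elimination (compare Pernet and Storjohann [10]). Its proof is included in Appendix A.

**Lemma 12.** *There are at most $m$ intervals $[s_e,t_e)$ and vectors $u_e,v_e\in\mathbb F_p^m$ such that $S_{ij}=\sum_eu_{e,i}v_{e,j}$ for all $i<j$. Here $u_{e,i}=0$ for $i<s_e$, and $v_{e,j}=0$ for $j>t_e$. Each cut lies in at most $r$ of the intervals.*

The second lemma is the source of the saving. In our application, the complex running sum can take on the order of $p^2$ values for fixed $m$. The width will be only linear in $p$.

**Lemma 13.** *Suppose that the symbol read in step $j$ determines complex numbers $\zeta_j$ and $\eta_j$, for $1\le j\le m$. Put $W=\sum_{i<j}\zeta_i\eta_j$. Let $K$ be a positive integer such that $\sum_{i<j}|\zeta_i||\eta_j|\le K$ on all inputs. Then there is a complex weighted program of width at most $5K+1$ whose value is $e^W(1+\delta)$ with $|\delta|\le e^{-K}$.*

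*If $\zeta_i$ is always zero for $i<s$, and $\eta_j$ is always zero for $j>t$, then one node suffices at every cut outside $[s,t)$.*

*Proof.* Define $F_0(X)=1$ and
$$F_j(X)=F_{j-1}(X+\eta_j)\,e^{\zeta_jX}.\tag{3}$$
By induction,
$$F_j(X)=\exp\Big(\sum_{i<i'\le j}\zeta_i\eta_{i'}+X\sum_{i\le j}\zeta_i\Big).$$
In particular, $F_m(0)=e^W$.

Define $G_j$ by the same recursion, but delete all powers of $X$ above $5K$ after every step. The coefficients of $G_j$ are obtained from those of $G_{j-1}$ by a linear map that depends only on the symbol read. Hence $G_m(0)$ is the value of a weighted program with one node per coefficient.

To bound the error, regard the $\zeta_i$ and $\eta_j$ as indeterminates. The operation in (3) preserves non-negativity of coefficients and never lowers the total degree in the $\zeta_i$. In every monomial that occurs, the degree in $X$ is at most the total degree in the $\zeta_i$. By induction, both $G_j$ and $F_j-G_j$ have non-negative coefficients, and every monomial of $F_j-G_j$ has degree greater than $5K$ in the $\zeta_i$.

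Consequently, $F_m(0)-G_m(0)$ lies coefficientwise between $0$ and $\sum_{u>5K}W^u/u!$. Substituting the actual numbers gives
$$|e^W-G_m(0)|\le\sum_{u>5K}\frac{K^u}{u!}\le e^{-5K}\sum_{u\ge0}\frac{(eK)^u}{u!}\le e^{-2K}.$$
Since $|e^W|\ge e^{-K}$, the bound on $\delta$ follows.

Finally, $G_\tau=1$ for $\tau<s$, and the steps after $t$ do not change the constant coefficient. Outside $[s,t)$, only this coefficient needs a node. $\square$

*Proof of Theorem 11.* **The probabilistic upper bound.** Apply Lemma 12 to the polynomial $Q'=Q/2$ over $\mathbb F_p$, which also has cut rank $r$. Group the intervals by Lemma 9 with $b=2$. At every cut, at most $r/2+O(\sqrt r\log m)$ groups are full or irregular.

Write $[a]$ for the residue of $a$ in $\{0,\dots,p-1\}$, and $\mathrm i$ for the imaginary unit. For a group $\{e,e'\}$, put
$$\zeta_j=[u_{e,j}z_j]+\mathrm i\,[u_{e',j}z_j],\qquad
\eta_j=\frac{2\pi}{p}\big([v_{e',j}z_j]+\mathrm i\,[v_{e,j}z_j]\big).$$
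For a group with a single member $e$, take $u_{e'}=v_{e'}=0$. Then
$$\mathrm{Im}\,W\equiv\frac{2\pi}{p}\sum_{i<j}\big(u_{e,i}v_{e,j}+u_{e',i}v_{e',j}\big)z_iz_j\pmod{2\pi}.\tag{4}$$
Since $|\zeta_i||\eta_j|\le4\pi p$, Lemma 13 applies with $K=7m^2p$. The intervals of a group have a common cut, so their union is an interval. Outside this union, the program for the group has a single node.

Multiply the programs of all groups. Include the phases of the univariate terms of $Q'$ and the constant phase $e^{\pi\mathrm i/(2p)}$, none of which requires additional nodes. By (4), the value of the product is
$$\rho\,e^{\mathrm i\theta}(1+\delta),\qquad\text{where }\rho>0\text{ and }\theta=\frac{2\pi}{p}\Big([Q'(z)]+\frac14\Big).$$
There are at most $m$ groups, so
$$|\delta|\le(1+e^{-K})^m-1\le2me^{-K}<1/p.$$

The residue $[Q(z)]=[2Q'(z)]$ is even exactly if $[Q'(z)]<p/2$. This holds exactly if $\sin\theta>0$. Furthermore, $|\sin\theta|\ge\sin(\pi/(2p))\ge1/p$. Hence the imaginary part of the value has sign $f_Q(z)$.

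Collecting the bits of the current variable multiplies the width by at most $p$. Taking the imaginary part and applying Lemma 1 multiply it by 4. The width of the resulting POBDD is at most
$$4p\,(35m^2p+1)^{r/2+O(\sqrt r\log m)},$$
which has the claimed form.

**The lower bounds.** At a cut of rank $r$, choose $r$ variables on each side whose coefficient matrix is invertible. Set all other variables to zero. After a permutation of its columns, the matrix of $f_Q$ has entries
$$\varphi\big(\langle x,y\rangle+\alpha(x)+\beta(y)\big),\qquad x,y\in\mathbb F_p^r,$$
where $\varphi(a)=(-1)^{[a]}$ and $\alpha,\beta$ are certain functions.

The mean of $\varphi$ is $1/p$. Subtract it from all entries and call the result $M$. This preserves the signs, and $|M_{x,y}|\ge2/3$. With $\omega=e^{2\pi\mathrm i/p}$, the Fourier expansion of $\varphi$ gives
$$M_{x,y}=\sum_{\lambda\ne0}\hat\varphi(\lambda)\,\omega^{\lambda(\langle x,y\rangle+\alpha(x)+\beta(y))}.$$
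For each $\lambda\neq0$, the matrix of phases has orthogonal rows and norm $p^{r/2}$. By Parseval's identity and the Cauchy–Schwarz inequality, $\sum_\lambda|\hat\varphi(\lambda)|\le\sqrt p$. Thus $\|M\|\le p^{(r+1)/2}$. Theorem 2 and Lemma 4 yield $w\ge\frac23p^{(r-1)/2}$.

We also have
$$\mathrm{rank}(M)\ge\frac{\sum_{x,y}M_{x,y}^2}{\|M\|^2}\ge\tfrac49\,p^{r-1}.$$
So $M$ has at least this many distinct rows, which bounds the deterministic width from below.

**The deterministic upper bound.** Store the value of the terms completed so far and the bits read of the current variable. Also store the linear form that the past variables induce on the future ones, which ranges over a space of dimension at most $r$. This gives width at most $p^{r+2}$. $\square$

The factor $m^2$ in the base makes the upper bound uninformative for small primes. Over $\mathbb F_2$, Theorem 8 gives the square-root saving for the inner product. We do not know whether it extends to all quadratic polynomials over that field.

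## A Proofs of Lemmas 1 and 12

*Proof of Lemma 1.* Multiply all weights by a positive constant, chosen so that the absolute weights leaving any node sum to at most 1 for each value of the variable. This does not change the sign of the value.

Replace each node $v$ by two nodes $(v,+)$ and $(v,-)$, and start in the positive copy of the source. Follow an edge of weight $\gamma$ with probability $|\gamma|$, changing the sign of the copy if $\gamma<0$. Divide any unused probability equally between the two copies of some node in the next layer.

By induction, the probability of reaching $(v,+)$ minus that of reaching $(v,-)$ is the total weight of the paths to $v$. The two copies of the sink therefore serve as the sinks $+1$ and $-1$.

Under the additional hypothesis, choose the constant $2^{-b-\lceil\log\Delta\rceil}$. Each distribution then has at most $\Delta+2$ outcomes, and its probabilities are multiples of $2^{-b'}$ with $b'=b+\lceil\log\Delta\rceil+1$. Divide $[0,1)$ into intervals of these lengths. Generate the binary digits of a uniform point until its interval is determined. The coin tree has depth at most $b'$ and at most $\Delta+1$ undecided nodes at each depth. $\square$

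*Proof of Lemma 12.* Extend $S$ by zeros to an $m\times m$ matrix. As long as the current matrix is non-zero, do the following. Let $s_e$ be its first non-zero row, and let $t_e$ be the last non-zero position in that row. Let $v_e$ be row $s_e$, and let $u_e$ be column $t_e$ divided by the entry at $(s_e,t_e)$. Subtract $u_ev_e^\top$.

This clears row $s_e$ and column $t_e$, and zero rows and columns stay zero. Hence the process ends after at most $m$ rounds, the $s_e$ are distinct, and the $t_e$ are distinct. The first non-zero entry of $u_e$ is at $s_e$, and the last non-zero entry of $v_e$ is at $t_e$. Terms with $s_e\ge t_e$ vanish above the diagonal and can be discarded.

The terms that contribute to $(S_{ij})_{i\le\tau<j}$ are exactly those with $s_e\le\tau<t_e$. Their restricted vectors $u_e$ are linearly independent, since their first non-zero positions differ. Their restricted vectors $v_e$ are linearly independent, since their last non-zero positions differ. The number of these terms thus equals the rank of the submatrix, which is at most $r$. $\square$
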